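# Optimal Competitive Ratios for Chasing Convex Functions with Quadratic Growth and Flat Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

In convex function chasing, a learner sees convex functions one at a time and pays both their values at its decisions and the cost of moving between decisions. Under Euclidean movement, the optimal dimension-free competitive ratio for smooth functions with quadratic growth and condition number $\kappa$ was recently shown to be $\Theta(\kappa^{1/3})$. That result measures growth from a unique minimizer. It gives no guarantee once a function has a single flat direction, although flat directions are a main reason for replacing strong convexity by quadratic growth.

We determine the price of flat directions. If each function grows quadratically away from an affine subspace of dimension at most $k$, which may change in every round, then the optimal dimension-free ratio is $\Theta(k+\kappa^{1/3})$. We also identify an effective dimension that determines the optimal ratio for every prescribed spectrum, up to the square root of the logarithm of its condition number. Under squared movement, by contrast, one flat direction raises the optimal ratio to the horizon $T$.

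**Keywords:** convex function chasing, quadratic growth, competitive ratio, Steiner point, effective dimension

## 1 Introduction

We consider convex function chasing on a set $\mathcal X\subseteq\mathbb R^d$. A learner starts at $x_0\in\mathcal X$. In round $t$ it is shown a convex function $f_t$, chooses $x_t\in\mathcal X$, and pays a hitting cost $f_t(x_t)$ and a movement cost $m(x_t,x_{t-1})$. For a feasible sequence $u$ with $u_0=x_0$, write
$$\operatorname{cost}(u)=\sum_{t=1}^T\big(f_t(u_t)+m(u_t,u_{t-1})\big).$$
The learner is $C$-competitive if $\operatorname{cost}(x)\le C\operatorname{cost}(u)$ for every instance and every such $u$.

For Euclidean movement $m(x,y)=\|x-y\|$ and general convex functions, the optimal ratio is $\Theta(d)$ (Argue et al., 2020b; Sellke, 2020; Christianson, 2026). Argue et al. (2020a) found two ways to remove the dimension. They obtained $O(\sqrt\kappa)$ for functions with condition number $\kappa$, and $O(k)$ for functions that are infinite outside a $k$-dimensional affine subspace. He et al. (2026) improved the first bound to the optimal $O(\kappa^{1/3})$ and weakened strong convexity to quadratic growth.

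As He et al. point out, their form of quadratic growth forces the minimizer to be unique. The usual definition measures growth from the *set* of minimizers (Necoara et al., 2019; Drusvyatskiy and Lewis, 2018), and its standard example is rank-deficient least squares. Arbitrary minimizer sets cannot admit a dimension-free ratio, because they encode convex body chasing. This leaves a quantitative question: **how much does each flat direction cost?** We know of no earlier dimension-free bound, even for least squares with a one-dimensional kernel.

We show that each flat direction costs an additive constant, however ill-conditioned the remaining directions are.

### 1.1 Main results

We call an affine subspace a *flat* and write $f_t^\star=\inf_{\mathbb R^d}f_t$. Our growth condition is that, for some flat $A_t$ of dimension at most $k$ and some $\lambda_t>0$,
$$f_t(x)-f_t^\star\ \ge\ \frac{\lambda_t}{2}\operatorname{dist}(x,A_t)^2\qquad\text{for all }x\in\mathbb R^d. \tag{1}$$
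Standard quadratic growth with a minimizer set of dimension at most $k$ implies (1), with $A_t$ the affine hull of that set. Condition (1) is more general, since $f_t$ need not be constant along $A_t$ or grow at any prescribed rate there.

**Euclidean movement.** Let $\mathcal F_{k,\kappa}$ be the class of instances, in all dimensions, in which each $f_t$ satisfies (1) and is $L_t$-smooth with $L_t\le\kappa\lambda_t$. We introduce the Lazy Anchored Steiner algorithm (LAS) for this class.

**Theorem 1.** *For all integers $k\ge0$ and all $\kappa\ge1$, the deterministic version of LAS is $48(k+27\kappa^{1/3})$-competitive on $\mathcal F_{k,\kappa}$. Every randomized online algorithm has ratio $\Omega(k+\kappa^{1/3})$ on this class, even under standard quadratic growth with minimizer sets of dimension at most $k$.*

The upper bound is the new part, and the lower bound combines two known constructions. For quadratics, the theorem says that the $k$ smallest eigenvalues can be removed from the condition number at an additive price of $O(k)$, even if the eigenvectors change adversarially.

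**General spectra.** Fix a profile $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_d)$ with $\infty\ge\kappa_1\ge\dots\ge\kappa_d\ge1$. Let $\mathcal G_{\boldsymbol\kappa}$ consist of the instances in which each $f_t$ is $L_t$-smooth and has a minimizer $v_t$ and an orthonormal basis $(e_{t,i})_{i\le d}$ such that
$$f_t(x)-f_t^\star\ \ge\ \frac{L_t}{2}\sum_{i=1}^d\frac{\langle e_{t,i},x-v_t\rangle^2}{\kappa_i}\qquad\text{for all }x\in\mathbb R^d. \tag{2}$$
For a quadratic, $\kappa_i$ bounds the ratio of the largest eigenvalue to the $i$-th smallest. Define the *effective dimension*
$$d_{\rm eff}=\max\{i\le d:\ \kappa_i\ge i^{3/2}\}.$$

**Theorem 2.** *For every profile, the optimal ratio $C^*(\boldsymbol\kappa)$ on $\mathcal G_{\boldsymbol\kappa}$ under Euclidean movement satisfies*
$$\tfrac16\sqrt{d_{\rm eff}}\ \le\ C^*(\boldsymbol\kappa)\ \le\ O\Big(\min\Big\{d_{\rm eff},\ \sqrt{d_{\rm eff}\log(2\kappa_1)}\Big\}\Big).$$

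A family of profiles therefore admits a bounded ratio exactly when its effective dimensions are bounded. As an example, take $\kappa_i=(d/i)^2$, which up to constants is the profile of the discrete Dirichlet Laplacian on a path. Its optimal ratio is $d^{2/7}$ up to a factor $O(\sqrt{\log d})$. The earlier results give $O(d^{2/3})$ or $O(\sqrt{d\log T})$.

**Squared Euclidean movement.** The following elementary statement settles the same question for $m(x,y)=\frac12\|x-y\|^2$.

**Proposition 3.** *Fix $k\ge1$, $\lambda>0$ and a known horizon $T$. Under squared movement, the optimal ratio for convex functions satisfying (1) with $\lambda_t=\lambda$ is exactly $T$.*

### 1.2 Key techniques

**Euclidean movement.** The correction step of He et al. moves toward the minimizer, because a comparator with small hitting cost must be close to it. Under (1), such a comparator may be anywhere along $A_t$. We instead insert, at random times, an artificial requirement that all paths visit $A_t$. The growth condition pays for the comparator's detours.

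The position of a path is then the sum of its last *checkpoint* on a flat and its *offset* from that checkpoint. We perturb the checkpoint by a random linear function and the offset by a random multiple of its norm. When the resulting potential rises by $\delta$, the mean checkpoint moves by $O((k+1)\delta)$. The mean offset moves by $O(\sqrt{\tau\delta})$, where $\tau$ is the rise since the last visit. Both estimates involve the same potential and the second is free of $k$, which is why the two costs add.

Finally, we follow the offset only to accuracy $\tau/s$. This contributes $O(s)$ to the ratio through movement and $O(\kappa/s^2)$ through hitting costs, and we take $s=\kappa^{1/3}$.

**General spectra.** When $\kappa_1$ is finite, we add rarer visits to the point $v_t$. These keep the perturbed values comparable across all perturbations. Concentration on the sphere then reduces the factor $k$ to $\sqrt{k\log(2\kappa_1)}$.

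**Organization.** Sections 2 and 3 cover earlier work and the setting. Sections 4, 5 and 6 prove Theorem 1, Theorem 2 and Proposition 3, and Section 7 concludes. Appendix A proves the supporting lemmas.

## 2 Related work

**Chasing convex bodies and functions.** Friedman and Linial (1993) posed the body chasing problem, and Bubeck et al. (2019) first obtained a finite ratio in every dimension. Argue et al. (2020b) and Sellke (2020) reached $O(\min\{d,\sqrt{d\log T}\})$ with Steiner points derived from the work function. Our linear perturbation is that of Sellke's functional Steiner point, and our use of spherical concentration follows these two papers. Christianson (2026) proved the linear lower bound.

**Dimension-free guarantees.** The closest works are Argue et al. (2020a) and He et al. (2026). From the former we take the device of mapping consecutive $k$-dimensional flats isometrically into $\mathbb R^{2k+1}$. Their reduction needs every function to be infinite off its flat, so it does not apply to our functions, whose sublevel sets can be full-dimensional. From the latter we take the principle that quadratic growth can pay for an extra pull toward the minimizer. For $k=0$, their algorithm is simpler than ours and has a much better constant.

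**Perturbation and lazy updates.** For nested bodies, Bubeck et al. (2020) treat wide and narrow directions separately. Martínez-Rubio and Guzmán (2026) and Chen et al. (2026) combine perturbation with regularization, and the latter also update stored centers only when a threshold is crossed. LAS uses these general ideas. The split into checkpoint and offset, the rule for random visits, and the offset estimate of Lemma 6 are, to our knowledge, new.

**Quadratic growth condition.** For squared movement, Goel et al. (2019) found the optimal ratio under strong convexity. Zhang et al. (2021) gave bounds under quadratic growth, and He et al. (2026) determined the exact ratio. These results all concern unique minimizers.

## 3 Preliminaries

**Notation.** Norms are Euclidean, and $\Pi_K$ is the projection onto a closed convex set $K$. Put $n=2k+1$, and let $B$ and $S$ be the closed unit ball and the unit sphere of $\mathbb R^n$. The symbols $\mathbb E_B$ and $\mathbb E_S$ denote averages over $(\theta,\zeta)$, where $\theta$ is uniform on $B$ or on $S$, and $\zeta$ is independent and uniform on $[\frac12,1]$. A plain $\mathbb E$ in an upper-bound proof refers to the algorithm's coins.

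**Assumption 1.** $\mathcal X$ is closed and convex and contains $x_0$. Each $f_t:\mathbb R^d\to[0,\infty)$ is convex.

**Assumption 2.** On seeing $f_t$, the learner can find data that certify (1), or (2) in Section 5. It can also minimize convex functions and evaluate integrals exactly.

**Normalization and smoothness.** We assume $f_t^\star=0$. Adding a nonnegative constant back to $f_t$ raises both costs equally, so it preserves any ratio $C\ge1$.

A function is $L$-smooth if its gradient is $L$-Lipschitz. If $f\ge0$ is $L$-smooth, a gradient step shows that $\|\nabla f(y)\|^2\le2Lf(y)$. Hence
$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac L2\|x-y\|^2\le2f(y)+L\|x-y\|^2. \tag{3}$$

**Randomization.** The adversary is oblivious. If a randomized algorithm plays $x_t$, then playing $\mathbb Ex_t$ is a feasible deterministic online algorithm. By Jensen's inequality its cost is at most the expected cost of the original (Bansal et al., 2015). It therefore suffices to analyze randomized algorithms.

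## 4 Euclidean movement

### 4.1 Lazy Anchored Steiner algorithm

**States.** A state $\Sigma=(A,\iota,W,c)$ consists of a flat $A$ of dimension at most $k$, an affine isometric embedding $\iota:A\to\mathbb R^n$, and functions $W:A\to\mathbb R$ and $c:A\times\mathbb R^d\to\mathbb R$. The value $W(a)$ is three times the least cost of reaching the checkpoint $a$. The value $c(a,z)$ is the least cost of going from $a$ to $z$ while serving the requests since that checkpoint.

Initially $A=\{x_0\}$, $\iota(x_0)=0$, $W=0$ and $c(a,z)=\|z-a\|$. There are two operations.

- **Serve$(f)$** keeps $A,\iota,W$ and replaces $c$ by
$$c'(a,z)=\min_{u\in\mathcal X}\{c(a,u)+f(u)+\|z-u\|\}.$$
- **Reset$(A')$** takes a flat $A'$ of dimension at most $k$. The affine hull of $A\cup A'$ has dimension at most $n$, so $\iota$ extends to an affine isometric embedding of this hull into $\mathbb R^n$. Let $\iota'$ be its restriction to $A'$, and set
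$$W'(a')=\min_{a\in A}\{W(a)+3c(a,a')\},\qquad c'(a',z)=\|z-a'\|.$$

By construction, a reset satisfies
$$\|\iota'(a')-\iota(a)\|=\|a'-a\|\qquad(a\in A,\ a'\in A'). \tag{4}$$

**Anchor, offset and potential.** For a state, define
$$J(a,z)=W(a)+c(a,z)-\langle\theta,\iota(a)\rangle+\zeta\|z-a\|,\qquad V(\theta,\zeta)=\min_{a\in A,\ z\in\mathbb R^d}J(a,z).$$
Let $(a,z)$ be the minimizer, viewed as a function of $(\theta,\zeta)$. The *anchor*, *offset* and *potential* of the state are
$$\bar a=\mathbb E_B[a],\qquad\bar w=\mathbb E_B[z-a],\qquad\Phi=\mathbb E_BV+\mathbb E_SV.$$

The initial state, and each state produced by a reset, begins a new *epoch*. The *progress* $\tau$ of a state is its potential minus that of the first state of its epoch. The first state of an epoch has $\bar w=0$. The initial state also has $\bar a=x_0$ and $\Phi=0$.

> **Algorithm 1: LAS.** Input: $\mathcal X$, $x_0$, $k$ and $s\ge1$. Set $\hat w=0$. For $t=1,2,\dots$:
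>
> 1. Apply Serve$(f_t)$. Let $\bar a_t,\bar w_t,\tau_t$ be the anchor, offset and progress of the resulting state.
> 2. Draw $I_t\in\{0,1\}$, equal to $1$ with probability $p_t=\min\{1,\lambda_t\tau_t/24\}$.
> 3. If $I_t=1$ or $\|\bar w_t-\hat w\|>\tau_t/s$, set $\hat w=\bar w_t$.
> 4. Play $x_t=\Pi_{\mathcal X}(\bar a_t+\hat w)$.
> 5. If $I_t=1$, apply Reset$(A_t)$ and set $\hat w=0$.

The deterministic version plays $\mathbb Ex_t$.

### 4.2 Theoretical analysis

The next four lemmas hold along every sequence of operations and are proved in Appendix A. Primed quantities belong to a state $\Sigma'$. The first lemma shows that the algorithm is well defined.

**Lemma 4.** *In every state, $W$ and $c$ are finite and convex, $c(a,\cdot)$ is $1$-Lipschitz, $c(a,z)\ge\|z-a\|$, and $W(a)\ge3\|\iota(a)\|$. All minima above are attained, and $V$ is Lipschitz on $B\times[\frac12,1]$. Almost everywhere on this set, the minimizer $(a,z)$ is unique and satisfies $\iota(a)=-\nabla_\theta V$. It is a bounded measurable function of $(\theta,\zeta)$.*

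The potential pays for the movement of the anchor and for the hitting cost at $\bar a+\bar w$.

**Lemma 5.**

1. *Neither operation decreases $V$ at any point of $B\times[\frac12,1]$. In particular, $\Phi$ is nondecreasing.*
2. *If $\Sigma'$ is a later state in the epoch of $\Sigma$, or arises from $\Sigma$ by one reset, then*
$$\|\bar a'-\bar a\|=n\big\|\mathbb E_S[(V'-V)\theta]\big\|\le n(\Phi'-\Phi).$$
3. *If $\Sigma'$ arises from $\Sigma$ by* Serve$(f)$*, then $y=\bar a'+\bar w'$ lies in $\mathcal X$ and $f(y)\le\Phi'-\Phi$.*

The offset obeys an estimate that involves neither $k$ nor $d$.

**Lemma 6.** *Every state has $\|\bar w\|\le\tau$. If $\Sigma'$ is a later state in the epoch of $\Sigma$, then*
$$\|\bar w'-\bar w\|^2\le25\,\tau'(\tau'-\tau).$$

Finally, let $\Phi_T$ be the potential at the end of round $T$.

**Lemma 7.** *Suppose that $f_1,\dots,f_T$ are served in order, and that for $t\in\mathcal R$ the service of $f_t$ is followed by a reset onto a flat $R_t$. Then every comparator $u$ satisfies*
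$$\Phi_T\le6\operatorname{cost}(u)+12\sum_{t\in\mathcal R}\operatorname{dist}(u_t,R_t).$$

**Proof of the upper bound in Theorem 1.** Fix the instance and a comparator $u$. There are finitely many coin outcomes, so all expectations are finite.

Since $\Phi$ is nondecreasing, the final progress values of the epochs sum to at most $\Phi_T$. The quantities $p_t$ and $\tau_t$ are determined before $I_t$ is drawn. Therefore
$$\mathbb E\sum_tp_t\tau_t=\mathbb E\sum_tI_t\tau_t\le\mathbb E\Phi_T. \tag{5}$$

*The potential.* Let $D_t=\operatorname{dist}(u_t,A_t)$. The AM–GM inequality, condition (1) and $p_t\le\lambda_t\tau_t/24$ give
$$12p_tD_t\le3\lambda_tD_t^2+\frac{12p_t^2}{\lambda_t}\le6f_t(u_t)+\frac12p_t\tau_t. \tag{6}$$
Taking expectations in Lemma 7 and using (5) and (6), we get $\mathbb E\Phi_T\le12\operatorname{cost}(u)+\frac12\mathbb E\Phi_T$. Thus
$$\mathbb E\Phi_T\le24\operatorname{cost}(u). \tag{7}$$

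*The hitting cost.* Put $y_t=\bar a_t+\bar w_t$. By Lemma 5, $y_t\in\mathcal X$ and $\sum_tf_t(y_t)\le\Phi_T$.

If $I_t=1$, then $x_t=y_t$. If $I_t=0$, then step 3 and the nonexpansiveness of projection give $\|x_t-y_t\|\le\tau_t/s$. In this case $p_t<1$, so $\lambda_t\tau_t=24p_t$. In both cases,
$$L_t\|x_t-y_t\|^2\le\frac{24\kappa}{s^2}\,p_t\tau_t.$$
By (3) and (5),
$$\mathbb E\sum_tf_t(x_t)\le\Big(2+\frac{24\kappa}{s^2}\Big)\mathbb E\Phi_T. \tag{8}$$

*The movement cost.* By nonexpansiveness, the movement of $x_t$ is at most the total movement of the anchor plus that of $\hat w$. By Lemma 5, the anchor moves at most $n\Phi_T$ in total.

Consider an epoch with final progress $\tau^*$. Throughout the epoch, $\hat w$ is the offset of one of its states. Suppose that step 3 moves $\hat w$ from the offset of $\Sigma$ to that of $\Sigma'$, over a distance $\ell>\tau'/s$. Lemma 6 gives
$$\ell^2\le25\tau'(\tau'-\tau)\le25s\ell\,(\tau'-\tau).$$
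Dividing by $\ell$ and telescoping shows that these updates have total length at most $25s\tau^*$.

At most two other changes occur in the epoch. One is an update forced by $I_t=1$, of length at most $\tau^*/s$. The other is the return to zero in step 5, of length at most $\tau^*$ by Lemma 6. Hence $\hat w$ moves at most $(25s+2)\Phi_T$ over all epochs, and
$$\sum_t\|x_t-x_{t-1}\|\le(2k+3+25s)\,\Phi_T. \tag{9}$$

Take $s=\kappa^{1/3}$. Combining (7), (8) and (9),
$$\mathbb E\operatorname{cost}(x)\le24\,(2k+5+49\kappa^{1/3})\operatorname{cost}(u)\le48\,(k+27\kappa^{1/3})\operatorname{cost}(u).$$
The deterministic version inherits this bound. ∎

### 4.3 Lower bound

The next lemma is a version of the random-sign construction of Argue et al. (2020a). We include the proof because Theorem 2 needs its exact spectrum.

**Lemma 8.** *Let $1\le N\le d$. Every online algorithm has ratio at least $\sqrt N/6$ on quadratics in $\mathbb R^d$ whose Hessians have $N-1$ eigenvalues equal to $N^{-3/2}$ and all others equal to $1$.*

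**Proof.** Take $\mathcal X=\mathbb R^d$, $x_0=0$ and independent uniform signs $\varepsilon_1,\dots,\varepsilon_N$. Write $x^{(i)}$ for the $i$-th coordinate, and for $t\le N$ let
$$2f_t(x)=(x^{(t)}-\varepsilon_t)^2+N^{-3/2}\sum_{i\le N,\ i\ne t}(x^{(i)})^2+\sum_{i>N}(x^{(i)})^2.$$
With probability at least $\frac12$, we have $|x_{t-1}^{(t)}-\varepsilon_t|\ge1$. Round $t$ then costs at least $\min_{r\ge0}(1-r+r^2/2)=\frac12$. The expected online cost is therefore at least $N/4$.

Moving to $(\varepsilon_1,\dots,\varepsilon_N,0,\dots,0)$ and staying there costs at most $\sqrt N+\frac12\sqrt N$. ∎

For the dependence on $k$, we use Theorem 1 of Christianson (2026): *there is a universal $c_0>0$ such that, for every $k\ge2$, every algorithm for chasing nonempty closed convex sets in Euclidean $\mathbb R^k$ has competitive ratio at least $c_0k$.*

**Proof of the lower bound in Theorem 1.** Suppose an algorithm is $C$-competitive. By Section 3 we may assume it is deterministic. Lemma 8 with $N=\lfloor\kappa^{2/3}\rfloor$ gives $C\ge\kappa^{1/3}/9$.

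Now let $k\ge2$, and let $K_1,K_2,\dots\subseteq\mathbb R^k$ be a body chasing instance with optimal cost $\mathrm{OPT}$. Discard any initial sets that contain $x_0$, so that $0<\rho:=\operatorname{dist}(x_0,K_1)\le\mathrm{OPT}$. Give the algorithm the functions
$$f_t=\tfrac{\lambda_t}2\operatorname{dist}(\cdot,K_t)^2,\qquad\lambda_t=2^{t+1}/\rho.$$
Each is convex and $\lambda_t$-smooth, with $\lambda_t$-quadratic growth from its minimizer set $K_t$.

Answer the request $K_t$ with $\Pi_{K_t}(x_t)$. Since $2\operatorname{dist}(x_t,K_t)\le f_t(x_t)+2/\lambda_t$, these answers have total movement at most
$$\operatorname{cost}(x)+\rho\le(C+1)\,\mathrm{OPT}.$$
Hence $C\ge c_0k-1$. Together, the two bounds give $C=\Omega(k+\kappa^{1/3})$. ∎

## 5 General spectra

Throughout this section, set $k=d_{\rm eff}$ and $\kappa=\kappa_{k+1}$, with the convention $\kappa_{d+1}=1$. The maximality of $d_{\rm eff}$ gives $s:=\kappa^{1/3}\le\sqrt{k+1}$. Condition (2) implies (1) with
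$$A_t=v_t+\operatorname{span}(e_{t,1},\dots,e_{t,k}),\qquad\lambda_t=L_t/\kappa.$$
When $\kappa_1<\infty$, it also gives $f_t(x)\ge\frac{\mu_t}2\|x-v_t\|^2$ with $\mu_t=L_t/\kappa_1$.

### 5.1 LAS with full resets

Assume $\kappa_1<\infty$. The modified algorithm sometimes performs a *full reset*, namely Reset$(\{v_t\})$. The initial state, and each state produced by a full reset, begins a *phase*. Let $\sigma_t$ be the rise of the potential from the start of the current phase to the end of step 1 of round $t$. We make two changes to Algorithm 1.

**Resets.** Let
$$p_t=\min\{1,\lambda_t\tau_t/48\},\qquad q_t=\min\{1,\mu_t\sigma_t/48\}.$$
Draw $\omega_t$ uniformly from $[0,1)$, and set $I_t=1$ exactly when $\omega_t<\max\{p_t,q_t\}$. The reset in step 5 is full if $\omega_t<q_t$, and is onto $A_t$ otherwise.

**A stored anchor.** Maintain a point $\hat a$, initially $x_0$, and play $\Pi_{\mathcal X}(\hat a+\hat w)$. Before playing, set $\hat a=\bar a_t$ if $I_t=1$, or if $\Phi$ has risen by more than $\sigma_t/(n\kappa_1)$ since $\hat a$ was last set. After every reset, set $\hat a$ to the new anchor.

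### 5.2 Theoretical analysis

Put $\Lambda=\sqrt{2n\log(2n^2\kappa_1)}$. The following refinement of Lemma 5 is proved in Appendix A.5.

**Lemma 9.** *Let $\Sigma,\Sigma'$ be as in Lemma 5(2), and let $\Sigma^\circ$ be the first state of the phase containing $\Sigma$. Then*
$$\|\bar a'-\bar a\|\le\Lambda\,(\Phi'-\Phi)+\frac{\Phi'-\Phi^\circ}{n\kappa_1}.$$

**Proof of Theorem 2.** The instances of Lemma 8 with $N=k$ belong to $\mathcal G_{\boldsymbol\kappa}$, because $k^{-3/2}\ge1/\kappa_i$ for $i\le k$. This proves the lower bound. Theorem 1 gives the upper bound $O(k+s)=O(k)$. It remains to analyze the modified algorithm when $\kappa_1<\infty$.

*The potential.* In round $t$, an epoch ends with conditional probability at least $p_t$, and a phase ends with conditional probability $q_t$. As in (5),
$$\mathbb E\sum_tp_t\tau_t\le\mathbb E\Phi_T,\qquad\mathbb E\sum_tq_t\sigma_t\le\mathbb E\Phi_T. \tag{10}$$
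Applying the calculation in (6) to each type of reset gives
$$12p_t\operatorname{dist}(u_t,A_t)+12q_t\|u_t-v_t\|\le12f_t(u_t)+\tfrac14(p_t\tau_t+q_t\sigma_t).$$
Lemma 7 and (10) now yield $\mathbb E\Phi_T\le36\operatorname{cost}(u)$.

*The hitting cost.* Again put $y_t=\bar a_t+\bar w_t$. If $I_t=1$, then $x_t=y_t$. Otherwise $p_t,q_t<1$, and Lemma 5(2) gives $\|x_t-y_t\|\le\tau_t/s+\sigma_t/\kappa_1$. Since $\kappa/s^2=s$,
$$L_t\|x_t-y_t\|^2\le96\,(s\,p_t\tau_t+q_t\sigma_t).$$
By (3), Lemma 5(3) and (10), the expected hitting cost is at most $(98+96s)\,\mathbb E\Phi_T$.

*The movement cost.* As before, $\hat w$ moves at most $(25s+2)\Phi_T$. Lemma 9 applies to any two consecutive settings of $\hat a$. Write $\delta$ for the rise of the potential between them.

For an update in a round with $I_t=0$, the update rule makes the last term in Lemma 9 less than $\delta$. A round with $I_t=1$ has two updates, and each satisfies $\Phi'-\Phi^\circ\le\sigma_t+\delta$. Hence $\hat a$ moves at most
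$$(\Lambda+1)\Phi_T+2\sum_tI_t\,\sigma_t/\kappa_1.$$

The full resets contribute at most $\Phi_T$ to the sum. At any other reset we have $q_t<p_t$, so $\mu_t\sigma_t<\lambda_t\tau_t$ and therefore $\sigma_t/\kappa_1\le\tau_t$. These resets also contribute at most $\Phi_T$. Thus $\hat a$ moves at most $(\Lambda+5)\Phi_T$.

The ratio is therefore $O(\Lambda+s)$. Since $k^{3/2}\le\kappa_1$ and $s\le\sqrt{k+1}$, this is $O(\sqrt{k\log(2\kappa_1)})$. ∎

## 6 Squared movement

**Proof of Proposition 3.** For the upper bound, play
$$x_t=\arg\min_{x\in\mathcal X}\Big\{f_t(x)+\frac T{2t}\|x-x_{t-1}\|^2\Big\}.$$
Let $\Psi_t=\frac T{2t}\|x_t-u_t\|^2$ and $\Psi_0=0$. Strong convexity of the objective and $T/t\ge1$ give
$$f_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2+\Psi_t\le f_t(u_t)+\frac T{2t}\|x_{t-1}-u_t\|^2.$$
The last term is at most $\Psi_{t-1}+\frac T2\|u_t-u_{t-1}\|^2$. For $t=1$ this holds because $u_0=x_0$. For $t\ge2$ it follows from $\|a+b\|^2/t\le\|a\|^2/(t-1)+\|b\|^2$. Summing over $t$ gives the ratio $T$.

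For the lower bound, we use the construction of Goel et al. (2019) with its curvature removed. On $\mathbb R$, take $x_0=0$ and $f_t=0$ for $t<T$. Let $f_T(x)=\frac M2(x-\varepsilon)^2$, where $M\ge\lambda$ and $\varepsilon$ is a uniform sign. The last round has expected cost at least
$$\frac{M}{2(M+1)}\,\mathbb E(x_{T-1}-\varepsilon)^2\ge\frac M{2(M+1)}.$$
The comparator $u_t=\varepsilon t/T$ pays $1/(2T)$. Letting $M\to\infty$ completes the proof. ∎

## 7 Conclusion

Under Euclidean movement, $k$ flat directions change the optimal dimension-free ratio from $\Theta(\kappa^{1/3})$ to $\Theta(k+\kappa^{1/3})$. For a general spectrum, the effective dimension determines the ratio up to a factor $O(\sqrt{\log(2\kappa_1)})$, and we have not closed this gap. LAS keeps a work function and evaluates Steiner-type integrals, and we make no claim about its running time. Finding an algorithm with the same ratio and the simplicity of a proximal method remains open.

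## Disclosure of generative AI use

This paper, including its proofs, was produced by an AI system.

## Appendix A. Proofs of supporting results

### A.1 Proof of Lemma 4

We argue by induction on the operations. Each operation minimizes a continuous coercive function over a closed convex set, so its minimum is attained. Partial minimization of a jointly convex function preserves convexity.

After a service, $c'(a,\cdot)$ is a minimum of $1$-Lipschitz functions. Moreover, $f\ge0$ and the Lipschitz property of $c$ give
$$c'(a,z)\ge c(a,z)\ge\|z-a\|. \tag{11}$$
After a reset, the claims about $c'$ are immediate, and (4) gives
$$W(a)+3c(a,a')\ge3\|\iota(a)\|+3\|\iota'(a')-\iota(a)\|\ge3\|\iota'(a')\|. \tag{12}$$
This completes the induction.

These bounds make $J$ coercive whenever $\|\theta\|<3$ and $\zeta>-1$. On this open set, $V$ is finite and concave. It is therefore locally Lipschitz and differentiable almost everywhere.

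Every minimizer $(a,z)$ supplies the supergradient $(-\iota(a),\|z-a\|)$ of $V$. At a point of differentiability, this determines both $a$ and $\|z-a\|$. For $\zeta>0$ the set of minimizers is convex, and a Euclidean sphere contains no segment, so $z$ is determined as well.

Coercivity is uniform on $B\times[\frac12,1]$, so the minimizers are bounded there. A limit of minimizers is a minimizer for the limiting parameters. Hence the minimizer is continuous relative to the set where it is unique, and so it is measurable. ∎

### A.2 Proof of Lemma 5

*Part 1.* For a service, use (11). After a reset, the optimal $z$ equals $a'$, so
$$V'=\min_{a\in A,\ a'\in A'}\{W(a)+3c(a,a')-\langle\theta,\iota'(a')\rangle\}.$$
By (4), $\|\theta\|\le1$ and $\zeta\le1$,
$$2c(a,a')\ge2\|a'-a\|\ge\zeta\|a'-a\|+\langle\theta,\iota'(a')-\iota(a)\rangle.$$
The expression in braces is therefore at least $J(a,a')\ge V$.

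*Part 2.* Since $\iota$ is affine, Lemma 4 and the divergence theorem give
$$\iota(\bar a)=-\mathbb E_B\nabla_\theta V=-n\,\mathbb E_S[V\theta].$$
We have $\|\bar a'-\bar a\|=\|\iota'(\bar a')-\iota(\bar a)\|$, either because $\iota'=\iota$ or by (4). This proves the identity. The inequality follows from $V'\ge V$.

*Part 3.* Let $\zeta<1$, let $(a,z)$ minimize $J'$, and let $u\in\mathcal X$ attain the minimum defining $c'(a,z)$. Then
$$c'(a,u)\le c(a,u)+f(u)=c'(a,z)-\|z-u\|,$$
so $J'(a,u)\le J'(a,z)-(1-\zeta)\|z-u\|$. Optimality forces $z=u\in\mathcal X$, and hence
$$V'=J(a,z)+f(z)\ge V+f(z).$$
Since $y=\mathbb E_B[z]$, convexity gives $y\in\mathcal X$ and $f(y)\le\mathbb E_B[V'-V]\le\Phi'-\Phi$. ∎

### A.3 Proof of Lemma 6

We first prove a stability estimate for a norm penalty with a random weight. The curvature of the Euclidean sphere controls the direction of the minimizer. The random weight controls its length, through a finite-difference argument of Landau–Kolmogorov type.

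**Lemma 10.** *Let $\Gamma,\Gamma'$ be finite convex functions on $\mathbb R^d$ with $\|w\|\le\Gamma(w)\le\Gamma'(w)$ for all $w$. For $\zeta\ge0$, let*
$$\phi(\zeta)=\min_w\{\Gamma(w)+\zeta\|w\|\},$$
*and let $w(\zeta)$ be a measurable choice of minimizer. Define $\psi(\zeta)$ and $w'(\zeta)$ in the same way from $\Gamma'$. For $\zeta$ uniform on $[\frac12,1]$, put $M=\mathbb E_\zeta\psi$ and $\delta=\mathbb E_\zeta[\psi-\phi]$. Then*
$$\mathbb E_\zeta\|w'-w\|\le5\sqrt{M\delta}.$$

**Proof.** Write $r=\|w\|$, $r'=\|w'\|$ and $\Delta=\psi-\phi\ge0$. The hypotheses give $r\le\phi$, $r'\le\psi$ and $\delta\le M$.

*Direction.* Fix $\zeta\in[\frac12,1]$. By optimality of $w$, there is a vector $\xi$ with $\|\xi\|\le1$, $w=r\xi$, $\langle\xi,w\rangle=r$ and $-\zeta\xi\in\partial\Gamma(w)$. Hence
$$\psi\ge\Gamma(w')+\zeta r'\ge\Gamma(w)-\zeta\langle\xi,w'-w\rangle+\zeta r'=\phi+\zeta\big(r'-\langle\xi,w'\rangle\big).$$
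It follows that
$$\|w'-r'\xi\|^2\le2r'\big(r'-\langle\xi,w'\rangle\big)\le4\psi\Delta.$$
Since $\|w'-w\|\le\|w'-r'\xi\|+|r'-r|$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\zeta\|w'-w\|\le2\sqrt{M\delta}+\mathbb E_\zeta|r'-r|. \tag{13}$$

*Length.* Fix $0<h\le\frac12$, and put $G(\zeta)=\phi(\zeta+h)-\phi(\zeta)\ge0$. For $\zeta\in[\frac12,1]$, using $w'(\zeta)$ as a test point gives $\phi(\zeta\pm h)\le\psi(\zeta)\pm hr'$. Equivalently,
$$G(\zeta)-\Delta(\zeta)\le hr'\le G(\zeta-h)+\Delta(\zeta).$$
Using $w(\zeta)$ instead gives $G(\zeta)\le hr\le G(\zeta-h)$. Therefore
$$h\,|r'-r|\le G(\zeta-h)-G(\zeta)+\Delta(\zeta).$$

For $0\le\zeta\le\frac12$, the same test and the monotonicity of $\phi$ give $G(\zeta)\le hr(\zeta)\le h\phi(\frac12)\le hM$. Consequently,
$$\mathbb E_\zeta[G(\zeta-h)-G(\zeta)]=2\int_{1/2-h}^{1/2}G-2\int_{1-h}^{1}G\le2h^2M.$$
Thus $\mathbb E_\zeta|r'-r|\le2hM+\delta/h$. Choose $h=\frac12\sqrt{\delta/M}$ if $\delta>0$, and let $h\to0$ otherwise. This gives $\mathbb E_\zeta|r'-r|\le3\sqrt{M\delta}$, and (13) completes the proof. ∎

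We now prove Lemma 6. Within an epoch, $A$, $\iota$ and $W$ are fixed. The first state of the epoch has value
$$V^0(\theta)=\min_{a\in A}\{W(a)-\langle\theta,\iota(a)\rangle\}.$$
For fixed $\theta\in B$, define
$$\Gamma(w)=\min_{a\in A}\{W(a)+c(a,a+w)-\langle\theta,\iota(a)\rangle\}-V^0(\theta),$$
and define $\Gamma'$ from $c'$ in the same way. These functions are finite and convex, and (11) gives $\|w\|\le\Gamma(w)\le\Gamma'(w)$.

In the notation of Lemma 10, we have $\phi=V-V^0$ and $\psi=V'-V^0$. The minimizers are the vectors $z-a$ of the two states. In particular, $\|\bar w\|\le\mathbb E_B[V-V^0]\le\tau$.

Averaging Lemma 10 over $\theta$ and applying Cauchy–Schwarz gives
$$\|\bar w'-\bar w\|\le5\sqrt{\mathbb E_B[V'-V^0]\ \mathbb E_B[V'-V]}\le5\sqrt{\tau'(\tau'-\tau)}.$$
The last step holds because the corresponding spherical averages are nonnegative, by Lemma 5(1). ∎

### A.4 Proof of Lemma 7

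Let $Z$ be the comparator's cost so far, plus $2\operatorname{dist}(u_t,R_t)$ for each reset so far. We claim that after every operation some $a\in A$ satisfies
$$W(a)+3c(a,u_t)\le3Z,$$
where $u_t$ is the comparator's current position. Initially this holds with $a=x_0$.

For the service of $f_t$, keep $a$ and use
$$c'(a,u_t)\le c(a,u_t)+f_t(u_t)\le c(a,u_{t-1})+\|u_t-u_{t-1}\|+f_t(u_t).$$
For a reset, take $a'=\Pi_{R_t}(u_t)$ and $D=\|u_t-a'\|$. Then
$$W'(a')+3c'(a',u_t)\le W(a)+3c(a,a')+3D\le W(a)+3c(a,u_t)+6D.$$
This proves the claim.

In the final state,
$$V\le J(a,u_T)\le W(a)+2c(a,u_T)-\langle\theta,\iota(a)\rangle\le3Z-\langle\theta,\iota(a)\rangle.$$
The point $a$ does not depend on $\theta$, and $\theta$ has mean zero on both $B$ and $S$. Hence $\Phi_T\le6Z$. ∎

### A.5 Proof of Lemma 9

The flat of $\Sigma^\circ$ is a single point. Let $o$ be its image in $\mathbb R^n$ and let $W^\circ$ be the value of $W$ there, so that $V^\circ=W^\circ-\langle\theta,o\rangle$. The induction in (12), started from $\Sigma^\circ$, gives
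$$W'(a)-W^\circ\ge3\|\iota'(a)-o\|.$$

Put $Q(a,z)=W'(a)-W^\circ+c'(a,z)\ge0$. For $(\theta,\zeta)\in B\times[\frac12,1]$,
$$J'-V^\circ=Q-\langle\theta,\iota'(a)-o\rangle+\zeta\|z-a\|\in\big[\tfrac23Q,\ 2Q\big].$$
Minimizing gives $\frac23\min Q\le V'-V^\circ\le2\min Q$. In particular, $\Phi'-\Phi^\circ\ge\frac43\min Q$. Together with Lemma 5(1), this yields the pointwise bound
$$0\le V'-V\le V'-V^\circ\le2(\Phi'-\Phi^\circ).$$

For a unit vector $e$ and $\alpha\ge0$, the cap $\{\theta\in S:\langle\theta,e\rangle>\alpha\}$ has normalized measure at most $\exp(-n\alpha^2/2)$ (Ball, 1997, Lemma 2.2). Splitting the sphere at this cap gives
$$n\,\mathbb E_S[(V'-V)\langle\theta,e\rangle]\le n\alpha\,(\Phi'-\Phi)+2n\,(\Phi'-\Phi^\circ)\exp(-n\alpha^2/2).$$
Set $\alpha=\Lambda/n$, so that the exponential equals $1/(2n^2\kappa_1)$. Taking the supremum over $e$ and using the identity in Lemma 5(2) proves the lemma. ∎
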